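\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\begin{center}
{\large\bf ROUGHNESS AND THE ACCURACY OF SIMULTANEOUS\\[2pt]
CONFIDENCE BANDS FOR FUNCTIONAL DATA}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small\noindent{\it Abstract:}
We consider $n$ independent, identically distributed and fully observed random curves with roughness index $H\in(0,1)$. This means that the increments of the standardized curves are of order $|x-y|^H$ in every $L^q$, and that their correlation is strongly locally nondeterministic. For a stationary correlation on an interval, we prove that the Gaussian approximation to the law of the supremum norm of the standardized mean has error $O(n^{-a+\varepsilon})$ for all $\varepsilon>0$, where $a=\min\{1,1/(2H)\}$. No Cram\'er or non-lattice condition is needed, and for each such correlation the exponent $a$ is best possible. The same upper bound holds for the coverage errors of the normal and bootstrap confidence bands of Degras (2011). For nonstationary correlations on $[0,1]^d$, the bounds hold with $a=1$ if the one-dimensional marginals satisfy Cram\'er's condition uniformly. The coverage bounds extend to noisy data on very dense grids.
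\end{quotation}

\section{Introduction}

A simultaneous confidence band (SCB) is useful to the extent that its actual coverage is close to its nominal level. For a scalar mean, the gap between the two is well understood. The error of a two-sided interval is $O(n^{-1})$ under Cram\'er's condition and moment conditions, and it can be of order $n^{-1/2}$ for lattice data (Esseen, 1945; Hall, 1992). This paper studies the same question for the mean of a sample of random curves.

For functional data, Degras (2011) derived a band from a central limit theorem in $C([0,1]^d)$ and proved that its coverage converges to the nominal level. He also proposed a studentized bootstrap band, which he left without proof, and he assessed the accuracy of both by simulation. Later constructions include those of Cao, Yang and Todem (2012) and Telschow and Schwartzman (2022). Bastian and Kutta (2026) treat dependent and partially observed curves, and arXiv:2612.14908 treats rough curves.

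In probability theory, the question is that of the rate in the central limit theorem for balls of a Banach space. In a Hilbert space, when the covariance has enough nonzero eigenvalues, centered balls enjoy the rate $n^{-1+\varepsilon}$ (G\"otze, 1979) and even $n^{-1}$ (Bentkus and G\"otze, 1996), with no Cram\'er condition. These results rely on the quadratic structure of the norm. Balls of the supremum norm have flat faces, and the classical rates for them are much slower; see Bentkus {\it et al.} (2000).

After discretization, one can also use the theory of maxima of high-dimensional sums (Chernozhukov, Chetverikov and Kato, 2017). Lopes, Lin and M\"uller (2020) obtained the rate $n^{-1/2+\varepsilon}$ under variance decay. Chernozhukov {\it et al.} (2026) recently obtained sharp Berry--Esseen bounds over rectangles for arbitrary correlation matrices. Bounds of this generality cannot go below $n^{-1/2}$. Koike (2024) goes below it by an Edgeworth expansion. He assumes that the data have Stein kernels, and his bounds deteriorate with the smallest eigenvalue of the covariance, which tends to zero as the grid is refined. Further expansions for high-dimensional vectors appear in arXiv:2612.33613 and arXiv:2612.50355.

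We show that roughness of the curves can play the role that curvature of the ball plays in Hilbert space. For a stationary correlation with roughness index $H$ on an interval, we determine the exact worst-case exponent of the rate for the supremum norm. It is
\[
\min\Big\{1,\ \frac{1}{2H}\Big\}.
\]
It exceeds $1/2$ for every $H<1$, and it equals $1$ exactly when the curves are at least as rough as Brownian motion. Only the moments and the correlation of the data enter the assumptions. We then obtain the same upper bound for the coverage errors of both bands of Degras (2011), with the variance, the correlation and the threshold all estimated. We are not aware of an earlier bound faster than $n^{-1/2}$ for these bands under assumptions of this kind. The proofs rest on the following fact: with high probability, only a bounded number of points of a very fine grid can become the maximizer of a rough sum after a small perturbation.

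Section 2 describes the model and the bands. Section 3 gives the rate of Gaussian approximation and its optimality. Section 4 treats coverage, and Section 5 discusses the limits of the results. All proofs are in the Appendix.

\section{Model and confidence bands}

We observe the curves
\begin{equation}\label{model}
Y_i(x)=\mu(x)+\sigma(x)Z_i(x),\qquad x\in[0,1]^d,\quad 1\le i\le n.
\end{equation}
Here $\mu$ and $\sigma>0$ are continuous. The $Z_i$ are independent copies of a continuous process $Z$ with mean zero, variance one and correlation function $\rho$. Let $G$ be the centered Gaussian process with covariance $\rho$, and put $\Psi(c)=\PP(\|G\|_\infty\le c)$.

Let $\widehat\mu$, $\widehat\sigma^2$ and $\widehat\rho$ be the sample mean, variance and correlation functions of the $Y_i$. Set
\[
S_n=n^{-1/2}\sum_{i=1}^nZ_i,\qquad T_n=\sqrt n\,\big\|(\widehat\mu-\mu)/\widehat\sigma\big\|_\infty ,
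\]
with $T_n=\infty$ if $\widehat\sigma$ vanishes somewhere. At level $1-\gamma$, the bands of Degras (2011) have the form
\begin{equation}\label{band}
\widehat\mu(x)\pm\widehat c\ \widehat\sigma(x)/\sqrt n,\qquad x\in[0,1]^d .
\end{equation}
For the normal band, $\widehat c=\widehat c_N$ is the $(1-\gamma)$-quantile, given the data, of the supremum norm of a centered Gaussian process with covariance $\widehat\rho$. For the bootstrap band, $\widehat c=\widehat c_B$ is the conditional $(1-\gamma)$-quantile of $T_n^*=\sqrt n\|(\mu^*-\widehat\mu)/\sigma^*\|_\infty$. Here $\mu^*$ and $\sigma^*$ are computed from $n$ curves drawn with replacement from the sample.

Fix $H\in(0,1)$ and define the metric $|x-y|_H=\max_k|x_k-y_k|^H$. We use the following assumptions.
\begin{itemize}
\item[(A.1)] For each $q\ge2$ there is $K_q<\infty$ such that $\|Z(x)\|_{L^q}\le K_q$ and $\|Z(x)-Z(y)\|_{L^q}\le K_q|x-y|_H$ for all $x,y$.
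\item[(A.2)] There is $\lambda>0$ such that $\var\big(G(x)\mid G(y):|x-y|_H\ge r\big)\ge\lambda^2r^2$ for all $x$ and all $r\in(0,1]$.
\end{itemize}
Condition (A.2) is strong local nondeterminism (Pitt, 1978; Xiao, 2007), and it involves $\rho$ only. It holds whenever the covariance of $\sigma Z$ dominates, in the positive semidefinite order, a stationary covariance with spectral density of order $(1+|\omega|)^{-d-2H}$. Examples are the Mat\'ern correlations of smoothness $H$. They include the Ornstein--Uhlenbeck correlation ($H=1/2$) used in the simulations of Degras (2011).

Under (A.1)--(A.2), $G$ has almost surely a unique maximizer (Lemma \ref{ties}). Let $\nu$ be its law. We will need {\it one} of the next two conditions.
\begin{itemize}
\item[(A.3)] For some $\kappa\in[0,1]$ and $K<\infty$, $\nu(B)\le K\,\mathrm{Leb}(B)^\kappa$ for all Borel sets $B$.
\item[(A.4)] $\limsup_{s\to\infty}\sup_x|\E e^{isZ(x)}|<1$.
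\end{itemize}
Condition (A.3) again involves $\rho$ only, and it is void when $\kappa=0$. Condition (A.4) involves only the one-dimensional marginals of $Z$. We set
\begin{equation}\label{exponent}
a=\min\Big\{1,\ \frac12+\frac{\kappa d}{2H}\Big\}\ \text{ under (A.3)},\qquad a=1\ \text{ under (A.4)}.
\end{equation}

\section{Rate of Gaussian approximation}

The errors of interest are
\[
\Delta_n=\sup_{c>0}\big|\PP(\|S_n\|_\infty\le c)-\Psi(c)\big|,\qquad
\Delta_n'=\sup_{c>0}\big|\PP(T_n\le c)-\Psi(c)\big| .
\]

\begin{theorem}\label{main}
Assume (A.1), (A.2), and either (A.3) or (A.4). Let $a$ be given by \eqref{exponent}. Then $\Delta_n+\Delta_n'=O(n^{-a+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

For stationary correlations on an interval, (A.3) holds automatically and the exponent is exact.

\begin{theorem}\label{sharp}
Let $d=1$ and let $\rho$ be the restriction to $[0,1]^2$ of a stationary correlation function on $\R$. Assume that $G$ satisfies (A.1) and (A.2), and put $a_*=\min\{1,1/(2H)\}$.
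\begin{itemize}
\item[(i)] Condition (A.3) holds for every $\kappa\in[0,1-H)$. Hence $\Delta_n+\Delta_n'=O(n^{-a_*+\varepsilon})$ for all $\varepsilon>0$, for every process $Z$ with correlation $\rho$ that satisfies (A.1).
\item[(ii)] There is a process $Z$ with correlation $\rho$, satisfying (A.1), such that $\limsup_n n^{a_*+\varepsilon}\Delta_n=\infty$ for all $\varepsilon>0$.
\end{itemize}
\end{theorem}

\noindent{\it Remarks.}
\begin{enumerate}
\item {\it Discrete data.} In Theorem \ref{sharp}(i), $Z$ need not be strictly stationary or symmetric. The variable $Z(x)$ may be lattice valued at infinitely many points $x$.

\item {\it Need for roughness.} Condition (A.2) cannot be dropped. The constant curves $Z\equiv\pm1$, with a fair random sign, satisfy (A.1), and $\Delta_n$ is then of order $n^{-1/2}$.

\item {\it Origin of the exponent.} Here is a heuristic. If $Z(x_0)$ is lattice valued, the law of $S_n(x_0)$ has atoms of size $n^{-1/2}$. They affect the supremum only if the maximizer lies within $n^{-1/(2H)}$ of $x_0$, because farther away the increments of $S_n$ blur the lattice. This is most likely at an endpoint, where it has probability about $n^{-(1-H)/(2H)}$. Multiplying by $n^{-1/2}$ gives $n^{-1/(2H)}$. The exponent $1-H$ is the one found by Molchan (1999) for the persistence of fractional Brownian motion.

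\item {\it Skewness.} Skewness produces a term of order $n^{-1/2}$ in our expansion. As for a scalar mean, this term cancels because the supremum is two-sided.
\end{enumerate}

\section{Applications}

\subsection{Coverage of the normal and bootstrap bands}

The statistic $T_n$ is not asymptotically pivotal, since $\Psi$ depends on $\rho$. The estimated thresholds therefore carry a random error, typically of order $n^{-1/2}$, which is correlated with $T_n$. The next result shows that this does not degrade the rate.

\begin{theorem}\label{coverage}
Let $\gamma\in(0,1)$ and $\varepsilon>0$. Under the assumptions of Theorem \ref{main}, for both $\widehat c=\widehat c_N$ and $\widehat c=\widehat c_B$,
\[
\PP\Big(|\widehat\mu(x)-\mu(x)|\le\widehat c\ \frac{\widehat\sigma(x)}{\sqrt n}\ \text{ for all }x\in[0,1]^d\Big)=1-\gamma+O(n^{-a+\varepsilon}).
\]
Moreover $\widehat c_B-\widehat c_N=O_P(n^{-a+\varepsilon})$. Under (A.4), the same holds with $[0,1]^d$ replaced throughout the construction by any nonempty closed subset, uniformly in that subset.
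\end{theorem}

In the setting of Theorem \ref{sharp}(i), both coverage errors are thus $O(n^{-a_*+\varepsilon})$. For an Ornstein--Uhlenbeck correlation they are $O(n^{-1+\varepsilon})$, whatever the law of the curves subject to (A.1). The last sentence of the theorem covers simultaneous intervals at the points of an arbitrary noise-free design.

\subsection{Discretely observed curves}

Let $d\in\{1,2\}$ and suppose that we observe only $Y_i(x_j)+\epsilon_{ij}$, $1\le j\le p$. We adopt the setting of Degras (2011). The function $\mu$ has bounded derivatives up to order two. The $x_j$ form the quantile grid of a positive continuous product density, here with equally many points on each axis. The error vectors are i.i.d., centered Gaussian and independent of the curves, and their covariance matrix has uniformly bounded eigenvalues. Each curve is smoothed by his local linear estimator with bandwidth $h$ on each axis, and the bands \eqref{band} are computed from the smoothed curves.

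\begin{corollary}\label{discrete}
In this setting, let the assumptions of Theorem \ref{main} hold and let $\sigma$ be H\"older continuous of order $H$. Assume that $h=O(n^{-1/H})$, that $ph^d\ge n^2$, and that $p$ grows at most polynomially in $n$. Then both bands cover $\mu$ with probability $1-\gamma+O(n^{-a+\varepsilon})$ for every $\varepsilon>0$.
\end{corollary}

\section{Discussion}

Roughness is usually seen as an obstacle to simultaneous inference, because it widens the bands and rules out the usual tube formulas. The results above show that it helps their calibration. They also show that when $a=1$, the normal and bootstrap thresholds agree up to $O_P(n^{-1+\varepsilon})$.

The results have several limits. They require moments of all orders, they lose a factor $n^{\varepsilon}$, and they ignore Monte Carlo error in the thresholds. Differentiable curves are not covered. Optimality is proved for $\Delta_n$, and not for the coverage error at a fixed level. Finally, Corollary \ref{discrete} needs a far denser design than first-order validity does. It would be of interest to find the exact coverage error when smoothing and measurement errors are not negligible at order $n^{-1}$.

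\appendix

\section{Proof of Theorem \ref{main}}

We prove an expansion, Proposition \ref{expansion}, which yields Theorems \ref{main} and \ref{coverage}. Section A.1 shows that few points compete for the maximum. Section A.2 gives an Edgeworth expansion on such a set of points. Section A.3 applies it to one block of summands and then replaces the other summands one at a time.

A quantity is {\it negligible} if it is $O(n^{-A})$ for every $A$. An event holds {\it with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $u_n\lesssim v_n$, or $u_n=\tO(v_n)$, if $|u_n|\le n^{o(1)}v_n$ with a deterministic factor $n^{o(1)}$. Constants $C$ do not depend on $n$, and $n$ is always large. We assume $\lambda\le1\le K_2$.

Distances and diameters in $[0,1]^d$ refer to $|\cdot|_H$. Put $D=d/H>1$. A ball of radius $r$ can be split into $C(r/r')^D$ sets of diameter at most $r'\le r$.

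Let $\T$ be a regular grid of $[0,1]^d$ whose neighboring points are at distance $b_n\asymp n^{-2D-3}$. The set $\bar\T=\T\times\{+,-\}$ consists of two {\it sheets}. Let $\mathcal U$ be the set of linear functionals
\[
\delta_t\quad(t\in\bar\T),\qquad
\frac{\delta_{(x,+)}-\delta_{(y,+)}}{|x-y|_H},\quad
\frac{\delta_{(x,-)}-\delta_{(y,-)}}{|x-y|_H}\quad(x\ne y),
\]
where $\delta_t$ is evaluation at $t$. For an array $B$ on $\bar\T^j$, viewed as a multilinear form on functionals, put
\[
\|B\|=\max_{u_1,\dots,u_j\in\mathcal U}|B(u_1,\dots,u_j)| ,
\]
and let $\|\cdot\|_*$ be the dual norm. For $j=1$, $\|\cdot\|$ is a H\"older norm. Note that $\|B\otimes B'\|=\|B\|\|B'\|$. We use the same notation on the single sheet $\T$. For $f$ on $\T$ put $\bar f(x,\pm)=\pm f(x)$, and extend this to arrays by multiplying the signs.

By (A.1), a union bound and Kolmogorov's continuity theorem, w.o.p.\ $\|Z\|\lesssim1$ and $Z$ varies by $\tO(b_n)$ over distances $b_n$. The same holds for $G$. Also, $\Psi$ is Lipschitz, with a constant depending only on $\E\|G\|_\infty$ (Chernozhukov, Chetverikov and Kato, 2014).

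Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\omega=b_n/n$ and
\[
F_c(f)=\prod_{t\in\bar\T}\chi\Big(\frac{f(t)-c}{\omega}\Big),\qquad
\Psi_n(c)=\E F_c(\bar G),\qquad
\Lambda_c(B)=\tfrac12\big\langle\E\nabla^2F_c(\bar G),\bar B\big\rangle .
\]
Then
\begin{equation}\label{sandwich}
F_{c-\omega}(f)\le 1\{\max f\le c\}\le F_c(f),\qquad \sup_c|\Psi_n(c)-\Psi(c)|=O(n^{-2}).
\end{equation}

\begin{proposition}\label{expansion}
Assume (A.1)--(A.2) and let $\log^2n\le L=n^{o(1)}$. Let $(X,U)$ be a pair of centered random functions on $\T$ such that
\[
\|X\|\le L\ \text{ and }\ \|U\|\le L\ \text{ a.s.},\qquad\|\cov X-\rho\|\le Ln^{-1/2}.
\]
Suppose either that (A.3) holds and $a$ is as in \eqref{exponent}, or that $a=1$ and
\begin{equation}\label{cramer}
|\E e^{isX(x)}|\le1-1/L\qquad(x\in\T,\ 1\le s\le\sqrt n).
\end{equation}
Let $(S_X,S_U)$ be $n^{-1/2}$ times a sum of $n$ independent copies of $(X,U)$. Then, uniformly in $(X,U)$ and in $c\ge1/L$,
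\[
\PP\Big(\max_{\T}\big(|S_X|+n^{-1/2}S_U\big)\le c\Big)=\Psi(c)+\Lambda_c(\cov X-\rho)+\tO(n^{-a}).
\]
Moreover $|\Psi_n''(c)|+\|\Lambda_c\|_*+\|\partial_c\Lambda_c\|_*\lesssim1$ uniformly in $c\ge1/L$.
\end{proposition}

We will apply this to pairs that are bounded only w.o.p., and whose norms have moments of at most polynomial growth in $n$. Conditioning on the bound and recentering then changes the probabilities, the sums and the covariances negligibly. We do so without further mention.

\begin{proof}[Proof of Theorem \ref{main}]
The function $s\mapsto(1-|\E e^{isZ(x)}|^2)^{1/2}$ is subadditive (see Section A.2). Hence (A.4) implies
\begin{equation}\label{cramer2}
\sup_x\ \sup_{s\ge1/2}|\E e^{isZ(x)}|<1 .
\end{equation}
W.o.p., restricting the suprema to $\T$ changes $\|S_n\|_\infty$ and $T_n$ by $O(n^{-1})$, and
\begin{equation}\label{sigma}
\frac{\widehat\sigma}{\sigma}=1+\frac1{2n}\sum_{i=1}^n(Z_i^2-1)+\tO(n^{-1})
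\end{equation}
uniformly on $\T$. Apply Proposition \ref{expansion} to $(Z,0)$ and to $(Z,-c(Z^2-1)/2)$, at the levels $c\pm\tO(n^{-1})$. Since $\Psi$ is Lipschitz, this gives both bounds for $1/\log n\le c\le\log n$.

The other values of $c$ follow by monotonicity, because $1-\Psi(\log n)$ and $\Psi(1/\log n)$ are negligible. For the latter, take about $u^{-D}$ points at mutual distances at least $2u/\lambda$. Successive conditioning and (A.2) give $\Psi(u)\le\exp(-u^{-D}/C)$ for small $u$, and $D>1$.
\end{proof}

We turn to Proposition \ref{expansion}. Fix $\delta\in(0,1/(40D))$ and put
\[
\alpha=n^{-\delta},\qquad m=\lfloor n^{1-4\delta}\rfloor,\qquad\eta=(m/n)^{1/2}\sim\alpha^2,\qquad
\xi(x,\pm)=\pm X(x)+n^{-1/2}U(x).
\]
A {\it hybrid sum} $W$ is $n^{-1/2}$ times a sum of $vn$ independent terms, $1/2\le v\le1$, each distributed as $\xi$ or as $\bar G$. By Hoeffding's inequality, w.o.p.
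\begin{equation}\label{regular}
\|W\|\le L^2,\qquad\max_x|W(x,+)+W(x,-)|\le\alpha .
\end{equation}

\subsection{Contenders for the maximum}

Let $c_0=\lambda/(4K_2)$ and $r\in(0,1]$. Let $\zeta_{x,r}$ be the residual of $G(x)$ in its regression on $\{G(y):|x-y|_H\ge r/2\}$, scaled to unit variance. The function $g_{x,r}(y)=\E\,\zeta_{x,r}G(y)$ has Cameron--Martin norm one. It is $K_2$-Lipschitz, and $g_{x,r}(x)\ge\lambda r/2$ by (A.2). Thus
\begin{equation}\label{bump}
g_{x,r}(y)\ge\lambda r/4\ \text{ if }|x-y|_H\le c_0r,\qquad g_{x,r}(y)=0\ \text{ if }|x-y|_H\ge r/2 .
\end{equation}

\begin{lemma}\label{ties}
Let $V_1,\dots,V_j$ be nonempty compact sets with diameters at most $c_0r$ and mutual distances at least $r/2$. Then, for $u\ge0$,
\[
\PP\Big(\big|\max_{V_l}G-\max_{V_1}G\big|\le u\ \text{ for all }l\Big)\le\Big(\frac{8u}{\lambda r}\Big)^{j-1}.
\]
In particular, the maximizer of $G$ on $[0,1]^d$, or on $\T$, is almost surely unique.
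\end{lemma}

\begin{proof}
Pick $x_l\in V_l$ and let $\Gamma$ be the covariance matrix of $\zeta=(\zeta_{x_l,r})_{2\le l\le j}$. It is invertible by \eqref{bump}, and $\det\Gamma\le1$ by Hadamard's inequality. Write $G=\sum_{l\ge2}N_l\,g_{x_l,r}+G^\circ$, where $N=\Gamma^{-1}\zeta$ is independent of $G^\circ$. The vector $N$ has covariance $\Gamma^{-1}$, so its density is at most one. Given $G^\circ$, the maximum on $V_1$ is fixed. The maximum on $V_l$ depends on $N_l$ only, and it increases in $N_l$ at rate at least $\lambda r/4$. Each $N_l$ is therefore confined to an interval of length $8u/(\lambda r)$. Uniqueness follows by taking $j=2$, $u=0$ and a countable union.
\end{proof}

For a functional $s=\sum_ts_t\delta_t$, let $|s|_G$ be the standard deviation of $s(\bar G)$.

\begin{lemma}\label{finite}
Let $J\subset\bar\T$ have at most $k$ points, and let points of $J$ on opposite sheets have locations at distance at least $r_0\in(0,1]$. Then $\|s\|_*\le(C/r_0)^k|s|_G$ for every $s$ supported on $J$.
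\end{lemma}

\begin{proof}
We use induction on the number of points. The claim is clear for one point. Otherwise take $t\in J$, and let $t'\in J\setminus\{t\}$ have the nearest location, at distance $r$. By (A.2), $\lambda r|s_t|\le|s|_G$. Put $s'=s_t(\delta_t-\delta_{t'})$ if $t,t'$ are on the same sheet, and $s'=s_t\delta_t$ otherwise. In both cases $\|s'\|_*+|s'|_G\le(C/r_0)|s|_G$, and $s-s'$ is supported on $J\setminus\{t\}$.
\end{proof}

\begin{lemma}\label{coupling}
Let $W$ be a hybrid sum and $u_1,\dots,u_N\in\mathcal U$, with $N\le n^{1/10}$. Then $W$ and $G$ can be coupled so that w.o.p.\ $\max_l|u_l(W)-\sqrt v\,u_l(\bar G)|\le n^{-1/6}$.
\end{lemma}

\begin{proof}
We use the theorem of Zaitsev (1987), combined with Strassen's theorem. It states that a sum of independent centered vectors in $\R^N$, each of Euclidean norm at most $b$, can be coupled with the centered Gaussian vector of the same covariance so that their distance exceeds $z$ with probability at most $CN^{5/2}\exp\{-z/(CN^{5/2}b)\}$. Apply it to the non-Gaussian terms of $W$. For these, $N^{5/2}b\lesssim N^3n^{-1/2}\le n^{-1/5}$.

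The covariance matrices of $(u_l(W))$ and $(\sqrt v\,u_l(\bar G))$ differ entrywise by $\tO(n^{-1/2})$. Their square roots therefore differ by $\tO(N^{1/2}n^{-1/4})=\tO(n^{-1/5})$ in operator norm. Apply both square roots to the same standard normal vector.
\end{proof}

For a function $f$ on $\T$, define the set of {\it contenders}
\[
E_\alpha(f)=\big\{x\in\T:\ f(y)\le f(x)+\alpha|x-y|_H\ \text{ for all }y\in\T\big\}.
\]
These are the points that appear in the variational principle of Ekeland (1974). If $\|g\|\le\alpha$, every maximizer of $f+g$ lies in $E_\alpha(f)$. A related scarcity of near-maximizers of Brownian motion was used for optimization by Grill, Valko and Munos (2018). Let $\nu_n$ be the law of the maximizer of $G$ on $\T$.

\begin{lemma}\label{contenders}
For every $A$ there are constants $k$ and $C$, depending on $A$ and $\delta$ but not on $n$, with the following property. If $f$ is the restriction of a hybrid sum to one sheet, then
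\[
\text{(i)}\ \ \PP\big(\#E_\alpha(f)>k\big)\le Cn^{-A},\qquad
\text{(ii)}\ \ \PP\big(x\in E_\alpha(f)\big)\le C\nu_n(\{x\})+Cn^{-A}\quad(x\in\T).
\]
\end{lemma}

\begin{proof}
By symmetry of $G$, it is enough to treat the sheet $+$.

(i) Put $R=\alpha^{-1/(2D+2)}$. Consider a ball of radius $r\le1$ centered at $z\in\T$, and split its grid points into $CR^D$ cells of diameter at most $c_0r/R$. Suppose that the ball contains $j$ contenders at mutual distances greater than $r/R$. Their cells $V_1,\dots,V_j$ are at mutual distances at least $r/(2R)$. Each contender is within $2\alpha r$ of the maximum of $f$ on the ball. So the maxima of $f$ on the $V_l$ differ by at most $2\alpha r$.

Fix such a family of cells and an $\alpha^2r$-net of each. The nets have at most $Cj\alpha^{-2D}\le n^{1/10}$ points in all. Apply Lemma \ref{coupling} to the normalized increments between $z$ and these points. Since $\|f\|+\|G\|\lesssim1$ w.o.p., the functions $f-f(z)$ and $\sqrt v(G-G(z))$ differ w.o.p.\ by at most $\alpha r$ on all the $V_l$. Outside a negligible event, the maxima of $G$ on the $V_l$ then differ by at most $6\alpha r$.

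By Lemma \ref{ties} and a union bound over the families of cells, the ball contains $j$ such contenders with probability at most
\[
C_jR^{Dj}(\alpha R)^{j-1}=C_jR^D\alpha^{(j-1)/2},
\]
plus a negligible term. Let $i_0$ be the first integer with $R^{-i_0}<b_n$. It is bounded, since $R$ is a power of $n$. For a large constant $j$, we can therefore exclude this event for all $z\in\T$ and all $r=R^{-i}$, $0\le i<i_0$, at a cost $Cn^{-A}$. The contenders in a ball of radius $R^{-i}$ are then covered by fewer than $j$ balls of radius $R^{-i-1}$ centered in $\T$. A ball of radius $R^{-i_0}$ contains one grid point. Hence $\#E_\alpha(f)\le j^{i_0}$.

(ii) By taking a net in each dyadic shell around $x$, choose $C\alpha^{-2D}\log n$ grid points such that every $y\in\T\setminus\{x\}$ is within $\alpha^2|x-y|_H$ of one of them. Apply Lemma \ref{coupling} to the normalized increments between $x$ and these points. Since $\|G\|\lesssim1$ w.o.p., we get
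\[
\PP\big(x\in E_\alpha(f)\big)\le\PP\big(x\in E_{4\alpha}(G)\big)+Cn^{-A}.
\]
By (i) with $\delta/2$, the set $J=E_{\sqrt\alpha}(G)$ has a bounded number of points outside an event of probability $Cn^{-A}$. Condition on such a $G$ with $x\in E_{4\alpha}(G)\subset J$, and let $G'$ be an independent copy of $G$.

The function $g(y)=-2|x-y|_H$ has $\|g\|\le2$. By Lemma \ref{finite}, $|s(g)|\le C|s|_G$ for all $s$ supported on $J$. So $g|_J$ has bounded length in coordinates in which $G'|_J$ is standard normal. With probability at least $1/C$, $G'|_J$ lies within $1/K_2$ of $g|_J$ in these coordinates. In that case $G'(x)-G'(y)\ge|x-y|_H$ on $J$, and $x$ is the unique maximizer of $G+5\alpha G'$ on $J$. W.o.p.\ $5\alpha\|G'\|\le\sqrt\alpha$, and then the maximizer on $\T$ lies in $J$. The maximizer of $G+5\alpha G'$ has law $\nu_n$, so (ii) follows.
\end{proof}

\subsection{An expansion on a bounded number of points}

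Fix $k\ge2$. Call $J\subset\bar\T$ {\it admissible} if it satisfies the conditions of Lemma \ref{finite} with $r_0=1/(2L^3)$. Put
\[
\Xi=\cov\xi-\cov\bar G,\qquad\Theta=\E\,\xi^{\otimes3},\qquad\text{so that}\quad\|\Xi\|\lesssim n^{-1/2},\quad\|\Theta\|\lesssim1 .
\]
By Lemma \ref{finite}, there is $1\le M\lesssim1$ such that $|s(\xi)|\le M|s|_G$ a.s.\ for all $s$ with admissible support. For such $s$ we also have $\Xi(s,s)\lesssim n^{-1/2}|s|_G^2$.

Let $\phi(s)=\E e^{is(\xi)}$ and $\theta(s)=(1-|\phi(s)|^2)^{1/2}$. If $\xi'$ is an independent copy of $\xi$, then $\theta(s)=2^{-1/2}\|1-e^{is(\xi-\xi')}\|_{L^2}$. So $\theta$ is even and subadditive, a property used in the same spirit by Hal\'asz (1977). With $\beta=1/(8M)$, the same formula gives, for $s$ with admissible support,
\begin{equation}\label{theta}
\theta(s)\le2|s|_G,\qquad\text{and}\qquad\theta(s)\ge|s|_G/2\ \text{ if }|s|_G\le4\beta .
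\end{equation}
Let $\tau=L/\sqrt m$. For integers $l\ge1$ with $l\beta\le kn^{1/2-\delta}$, put $I_l=[l\beta,(l+1)\beta]$ and
\[
w_l(t)=\tau+\min_{u\in I_l}\theta(u\delta_t),\qquad\ell(t)=\sum_l\frac1{l\,w_l(t)} .
\]
The number $\ell(t)$ measures how close the single variable $\xi(t)$ is to a lattice variable.

\begin{lemma}\label{orthant}
Let $J$ be admissible. Let $P$ be the law on $\R^J$ of $m^{-1/2}(\xi_1+\dots+\xi_m)$, where the $\xi_i$ are independent copies of $\xi$. Let $Q$ be the signed measure on $\R^J$ with Fourier transform
\[
\widehat Q(z)=e^{-|z|_G^2/2}\Big(1-\frac12\Xi(z,z)-\frac{i}{6\sqrt m}\Theta(z,z,z)\Big).
\]
Then, uniformly over $J$ and over orthants $O=\prod_{t\in J}(-\infty,o_t]$,
\[
P(O)-Q(O)\lesssim\frac1m\Big(1+\sum_{t\in J}\ell(t)\Big).
\]
\end{lemma}

\begin{proof}
Number the points of $J$ as $1,2,\dots$. The density of $Q$ with respect to the law of $\bar G|_J$ is a cubic polynomial, with coefficients $\tO(1)$ in standard normal coordinates. Hence $|Q|$ gives mass $\tO(1/m)$ to any coordinate slab of width $2/m$. Both $P$ and $|Q|$ give negligible mass to the complement of $[-ML,ML]^J$.

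Bounding $1_O$ above and below on this cube, it suffices to estimate $\int\prod_jg_j\,d(P-Q)$. Here each $g_j$ is a smooth unimodal function of the $j$th coordinate, with values in $[0,1]$, support of length $\tO(1)$, and $q$th derivative $O(m^q)$ for every $q$. Its Fourier transform satisfies $\widehat g_j(z)\lesssim(1+|z|)^{-1}$, and $\widehat g_j(z)\lesssim(m/|z|)^q$ for each $q$.

Use Fourier inversion with $z=\sqrt m\,s$. The region $\max_j|s_j|>n^{1/2-\delta}$ contributes negligibly. On its complement, we must integrate $|\phi(s)^m-\widehat Q(\sqrt m\,s)|$ against
\[
\pi(ds)=\prod_j\frac{ds_j}{|s_j|+m^{-1/2}} .
\]
Each factor of $\pi$ has mass $O(\log n)$ there. If $|s|_G\le2\tau$, Taylor's formula for $\log\phi$ shows that the integrand is $\tO(1/m)$. If $|s|_G>2\tau$, then $\widehat Q(\sqrt m\,s)$ is negligible, and so is $|\phi(s)|^m\le e^{-m\theta(s)^2/2}$ unless $\theta(s)\le\tau$. By \eqref{theta}, it remains to bound $\pi(\mathcal R)$, where
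\[
\mathcal R=\big\{s:\ \theta(s)\le\tau,\ |s|_G>4\beta,\ \max_j|s_j|\le n^{1/2-\delta}\big\}.
\]
Subadditivity and \eqref{theta} give
\begin{equation}\label{gap}
s,s'\in\mathcal R\ \text{ and }\ |s-s'|_G\le4\beta\quad\Longrightarrow\quad|s-s'|_G\le4\tau .
\end{equation}

Split $\mathcal R$ according to the largest $|s_j|$, say $|s_1|$. Then $|s_1|\ge4\beta/k$. Let $r_j$ be the correlation of $\bar G(j)$ with $\bar G(1)$, and let $e_j=(1-r_j^2)^{1/2}$. Split again according to the largest $|e_js_j|$ with $j\ge2$, say $j=2$. Put $u=\sum_jr_js_j$ and $y=e_2s_2$, with $y=0$ if $J$ has one point. Then
\begin{equation}\label{uy}
\frac1{|s_1|}\lesssim\frac1{1+|u|},\qquad|s-u\delta_1|_G\le k|y|,\qquad\theta(u\delta_1)\le\tau+2k|y| .
\end{equation}
For fixed $s_3,s_4,\dots$, the affine map $(s_1,s_2)\mapsto(u,y)$ carries the distance $|\cdot|_G$ to the Euclidean distance. It carries $ds_1\,ds_2/|s_2|$ to $du\,dy/|y|$. By \eqref{gap}, $\mathcal R$ meets any set of diameter $4\beta$ in this plane in area $O(\tau^2)$.

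Consider first the part where $|y|>\beta/k$. The weight there is $\tO\big((1+|u|)^{-1}(1+|y|)^{-1}\big)$. Tiling the plane by squares of side $\beta$ gives a contribution $\tO(\tau^2)$.

On the remaining part, $|u|\ge3\beta$ by \eqref{uy}. So $|u|\in I_l$ for some $l$ in the range above. Moreover $1/|s_1|\lesssim1/l$ and $w_l(1)\le2\tau+2k|y|$. Fix $l$ and distinguish two cases.
\begin{itemize}
\item If $\tau<|y|\le\beta/k$, then $1/|y|\le C/w_l(1)$ and the area is $O(\tau^2)$. The contribution is $\tO(\tau^2/(l\,w_l(1)))$.
\item If $|y|\le\tau$, then $w_l(1)\le C\tau$. Fix $s_2$ as well. By \eqref{gap}, $s_1$ ranges over a set of length $O(\tau)$. The contribution is $\tO(\tau/l)=\tO(\tau^2/(l\,w_l(1)))$.
\end{itemize}
Sum over $l$, integrate the remaining coordinates, and use $\tau^2\lesssim1/m$.
\end{proof}

The next lemma shows that a rough process cannot be close to a lattice at many locations.

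\begin{lemma}\label{lattice}
Under the assumptions of Proposition \ref{expansion}, $\int\ell(x,\pm)\,\nu_n(dx)\lesssim m^{1-a}$.
\end{lemma}

\begin{proof}
Since $\sum_l1/l\lesssim1$, it suffices to prove this bound for $\int w_l^{-1}d\nu_n$, uniformly in $l$. We drop the sign from the notation.

Assume \eqref{cramer}. For $u\lesssim n^{1/2-\delta}$, the term $n^{-1/2}U$ changes $\phi(u\delta_x)$ by $\tO(n^{-\delta})$. So $1/\theta(u\delta_x)\lesssim1$ for $u\ge1$ in this range. Subadditivity extends this to $u\ge\beta$. Hence $1/w_l\lesssim1$.

Assume now (A.3), and let $\tau\le w\le4$. Split $[0,1]^d$ into $Cl^D$ cells of diameter at most $1/(K_2l)$. Let $x,x'$ be grid points of one cell with $w_l(x),w_l(x')\le w$. For suitable $u,u'\in I_l$, the functional $s=u\delta_x-u'\delta_{x'}$ satisfies $\theta(s)\le2w$, and $|s|_G\le3\beta$ by (A.1). By (A.2) and \eqref{theta},
\[
\lambda l\beta\,|x-x'|_H\le|s|_G\le4w .
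\]
Thus $\{w_l\le w\}$ meets each cell in a set of diameter $\tO(w/l)$. As $w/l\ge1/n$, its $1/n$-neighborhood has Lebesgue measure $\tO(w^D)$.

Suppose that the maximizers of $G$ on $\T$ and on $[0,1]^d$ are more than $1/n$ apart. In a partition of the cube into $Cn^D$ cubes of diameter at most $c_0/n$, two cubes at distance at least $1/(2n)$ then have maxima within $\tO(b_n)$ of each other, outside a negligible event. By Lemma \ref{ties}, this has probability $\tO(n^{2D+1}b_n)=\tO(n^{-2})$. Therefore
\[
\nu_n(w_l\le w)\lesssim w^{\kappa D}+n^{-2}.
\]
Summing over dyadic $w$ gives $\int w_l^{-1}d\nu_n\lesssim\max(1,\tau^{\kappa D-1})\lesssim m^{1-a}$.
\end{proof}

\subsection{Proof of Proposition \ref{expansion}}

Let $c\ge1/(2L)$, $F=F_c$ and $\psi(f)=\E F(f+\eta\bar G)$. For $j\le7$ we have the crude bound $\|\nabla^jF\|_*\le C(\#\bar\T/\omega)^7$. This is a fixed power of $n$, and it also bounds $\|\nabla^j\psi\|_*$. Choose $A$ so large that this bound times $n^{-A}$ is $O(n^{-4})$.

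Call $f\in\R^{\bar\T}$ {\it good} if it satisfies \eqref{regular} and its two sheets have at most $k$ contenders in all. By Lemma \ref{contenders}, we can fix $k$ so that every hybrid sum is good outside an event of probability $Cn^{-A}$. This event contributes $\tO(n^{-4})$ to each expectation below.

\medskip\noindent{\it Step 1: reduction to the contenders.}
Let $f$ be good, and let $J=J(f)$ be the set of its contenders $t$ with $f(t)\ge c-\alpha$. If $(x,+)$ and $(y,-)$ are in $J$, then $2c-2\alpha\le\alpha+L^2|x-y|_H$ by \eqref{regular}. So $J$ is admissible. Let $F^J$ be the product defining $F$, restricted to $t\in J$. We claim that
\begin{equation}\label{reduction}
F(f+g)=F^J(f+g)\qquad\text{whenever }\|g\|\le\alpha/3 .
\end{equation}
This is clear if the right side vanishes. Otherwise $f+g<c+\omega$ on $J$, while $f+g<c$ at the other contenders. The maximum of $f+g$ is attained at a contender, so it is less than $c+\omega$. If $t$ is not a contender, some $t'$ on its sheet satisfies
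\[
(f+g)(t')>(f+g)(t)+2\alpha b_n/3>(f+g)(t)+\omega .
\]
Hence $(f+g)(t)<c$. All factors outside $J$ thus equal one, which proves \eqref{reduction}.

Put $\psi^J(\cdot)=\E F^J(\cdot+\eta\bar G)$. W.o.p.\ $\eta\|\bar G\|<\alpha/6$. By \eqref{reduction} and the crude bound, $\psi-\psi^J$ and its first seven derivatives are negligible within distance $\alpha/6$ of $f$. Now $\psi^J$ is a Gaussian convolution of a bounded function of at most $k$ variables. So $\nabla^j\psi^J$ has coefficients $O(\eta^{-j})$ in a $|\cdot|_G$-orthonormal basis of the functionals supported on $J$. Lemma \ref{finite} gives
\begin{equation}\label{smooth}
\|\nabla^j\psi(f+g)\|_*\lesssim\eta^{-j}\qquad(f\text{ good},\ \|g\|\le\alpha/6,\ j\le7).
\end{equation}

\noindent{\it Step 2: one block.}
Define the differential operator
\[
\A=\frac12\langle\Xi,\nabla^2\rangle+\frac1{6\sqrt n}\langle\Theta,\nabla^3\rangle .
\]
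Write $S_\xi=n^{-1/2}\sum_{i\le n}\xi_i=W+B$, where $B$ collects the last $m$ terms. W.o.p.\ $\|B\|\le\alpha/3$. Condition on a good $W$ and use \eqref{reduction}. The function $z\mapsto F^J(W+\eta z)$ is a mixture of indicators of orthants. Its integral against $Q$ is $(1+\eta^2\A)\psi^J(W)$, because $\eta^3/\sqrt m=\eta^2/\sqrt n$. By Lemma \ref{orthant},
\[
\E\big(F(S_\xi)\mid W\big)=(1+\eta^2\A)\psi(W)+\tO\Big(\frac1m+\frac1m\sum_{t\in J(W)}\ell(t)\Big).
\]
Take expectations, and use Lemma \ref{contenders}(ii), Lemma \ref{lattice} and the trivial bound $\ell\lesssim\sqrt m$. This gives
\begin{equation}\label{block}
\E F(S_\xi)=\E\psi(W)+\eta^2\,\E\A\psi(W)+\tO(m^{-a}).
\end{equation}

\noindent{\it Step 3: the other summands.}
We use Lindeberg's method. For $0\le i\le n-m$, let $W_i$ be the hybrid sum with $i$ terms of type $\xi$ and $n-m-i$ Gaussian terms. Thus $W_{n-m}=W$. For $i\ge1$, let $W_i^\circ$ be $W_i$ with one term of type $\xi$ removed.

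Expand $\psi$ and $\A\psi$ to third order around $W_i^\circ$. By \eqref{smooth}, near good points we have $\|\nabla^j\A\psi\|_*\lesssim n^{-1/2}\eta^{-j-3}$ for $j\le4$, and $\A^2\psi\lesssim n^{-1}\eta^{-6}$. We obtain
\begin{align*}
\E\psi(W_i)-\E\psi(W_{i-1})&=n^{-1}\E\A\psi(W_i^\circ)+\tO(n^{-2}\eta^{-4}),\\
\E\A\psi(W_i)-\E\A\psi(W_{i-1})&=\tO(n^{-2}\eta^{-7}),\\
\E\A\psi(W_i)-\E\A\psi(W_i^\circ)&=\tO(n^{-1}\eta^{-4}).
\end{align*}
By the last two lines, all the $\E\A\psi(W_i)$ and $\E\A\psi(W_i^\circ)$ equal $\E\A\psi(W_0)+\tO(n^{-1}\eta^{-7})$. Sum the first line over $i$ and insert the result in \eqref{block}. Since $W_0+\eta\bar G$ has the law of $\bar G$, we get
\begin{equation}\label{total}
\E F(S_\xi)=\E F(\bar G)+\E\A F(\bar G)+\tO(n^{-a+14\delta}).
\end{equation}
Likewise, $\|\E\nabla^jF(\bar G)\|_*=\|\E\nabla^j\psi(W_0)\|_*\lesssim n^{2j\delta}$ for $j\le3$. Apart from the error bounds, nothing in these two statements depends on $\delta$, which is arbitrarily small. So the error in \eqref{total} is $\tO(n^{-a})$, and $\|\E\nabla^jF(\bar G)\|_*\lesssim1$ for $j\le3$. Differentiation in $c$ is differentiation along the constant function $-1$, which has norm one. This proves the last assertion of the proposition.

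\medskip\noindent{\it Step 4: symmetry.}
Exchanging the two sheets preserves $F$ and the law of $\bar G$. It therefore preserves the tensors $\E\nabla^jF(\bar G)$. It changes the sign of $\bar X$ and leaves $U$ unchanged. Hence the cross-covariance of $\bar X$ and $U$ in $\Xi$, and the term $\E\bar X^{\otimes3}$ in $\Theta$, contribute nothing to $\E\A F(\bar G)$. The remaining terms give
\[
\E\A F(\bar G)=\Lambda_c(\cov X-\rho)+\tO(n^{-1}).
\]
Since $\max S_\xi=\max(|S_X|+n^{-1/2}S_U)$, the proposition follows from \eqref{sandwich} and \eqref{total}. \qed

\section{Proof of Theorem \ref{sharp}}

Extend $G$ to a continuous stationary process on $\R$. The functions
\[
m_1(t)=\E\max_{[0,t]}G,\qquad m_2(t)=\E\max_{[0,t]}|G|
\]
are concave. Indeed, they are continuous, and stationarity turns the inequality $\max_{V\cup V'}+\max_{V\cap V'}\le\max_V+\max_{V'}$ into midpoint concavity. The use of the expected maximum below is in the spirit of Molchan (1999). The comparison of shifted windows is that of Samorodnitsky and Shen (2013).

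\subsection{Location of the maximum}

Fix $\kappa\in(0,1-H)$, and let $\nu'$ be the law of the maximizer of $G$ on $[0,1/2]$. For small $t>0$ put $r=t^H/c_0$ and $t'=(r/2)^{1/H}=Ct$. Let $\mathcal E$ be the set of functions $f$ with
\[
\max_{[0,1/2]}f-\max_{[t',1/2]}f\ge\lambda r/4 .
\]
By Markov's inequality and concavity,
\[
\PP(G\in\mathcal E)\le Ct^{-H}\big(m_1(1/2)-m_1(1/2-t')\big)\le Ct^{1-H}.
\]
If the maximizer on $[0,1/2]$ lies in $[0,t]$, then $G+g_{0,r}\in\mathcal E$ by \eqref{bump}. The Cameron--Martin formula and H\"older's inequality give
\[
\nu'([0,t])\le C\,\PP(G\in\mathcal E)^{\kappa/(1-H)}\le Ct^\kappa .
\]
After increasing $C$, the final bound holds for all $t>0$. In particular $\nu(\{0\})=0$.

Now let $B\subset[t,2t]\cap[0,1/2]$ and $0\le s\le t\le1/2$. A maximizer on $[0,1]$ that lies in $B$ is also the maximizer on $[s,s+1/2]$. So $\nu(B)\le\nu'(B-s)$. Averaging over $s$ gives
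\[
\nu(B)\le t^{-1}\,\mathrm{Leb}(B)\,\nu'([0,2t])\le Ct^{\kappa-1}\mathrm{Leb}(B).
\]
By this and time reversal, $\nu$ has a density bounded by $C\min(x,1-x)^{\kappa-1}$, which implies (A.3). Letting $\kappa\uparrow1-H$ in Theorem \ref{main} proves (i).

\subsection{Lower bounds}

In both examples below, $Z$ has correlation $\rho$ and satisfies (A.1). Also, $\|S_n\|_\infty$ has sub-Gaussian tails uniformly in $n$, so that
\begin{equation}\label{L1}
\int_0^\infty\big|\PP(\|S_n\|_\infty\le c)-\Psi(c)\big|\,dc\le\Delta_n\log n+Cn^{-2}.
\end{equation}

\noindent{\it The case $H\le1/2$.}
Take $Z=\sqrt V\,G$, with $V$ uniform on $\{1/2,3/2\}$ and independent of $G$. Then $S_n$ has the law of $(n^{-1}\sum_iV_i)^{1/2}G$. Hence $\E\|G\|_\infty-\E\|S_n\|_\infty\ge1/(Cn)$, and \eqref{L1} gives $\Delta_n\ge1/(Cn\log n)$.

\medskip\noindent{\it The case $H>1/2$.}
Let $G^\circ=G-G(0)\rho(0,\cdot)$, which is independent of $G(0)$. Take $Z=G^\circ+e\,\rho(0,\cdot)$, where $e$ is an independent fair sign. Put $\mathcal D=\|G\|_\infty-G(0)\ge0$.

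We first show that
\begin{equation}\label{persistence}
\PP(\mathcal D\le u)\ge u^{1/H-1+o(1)}\qquad(u\to0).
\end{equation}
By (A.2) and continuity, $|\rho(0,x)|<1$ on $[s,1+s]$ for some $s>0$. Conditioning on a large value of $G(1+s)$ then shows that $m_2(1+s)>m_2(1)$. By concavity and stationarity,
\[
t/C\le m_2(1)-m_2(1-t)=\E\Big(\max_{[0,1]}|G|-\max_{[t,1]}|G|\Big).
\]
Let $O_t$ be the oscillation of $G$ on $[0,t]$. The difference of the maxima is at most $O_t$. When it is positive, $\|G\|_\infty-|G(0)|\le O_t$. Take $u=t^{H'}$ with $0<H'<H$. Then $\E\,O_t1\{O_t>u\}=O(t^2)$. By symmetry of $G$, it follows that $t/C\le2u\,\PP(\mathcal D\le u)+O(t^2)$. Letting $H'\uparrow H$ proves \eqref{persistence}.

Next we relate $\Delta_n$ to the characteristic function of $\mathcal D$. We use van der Corput's truncated Poisson formula (Titchmarsh, 1986, Lemmas 4.2 and 4.7). For a convex $1$-Lipschitz function $f$ and a bounded interval $I$, it gives
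\[
\sum_{j\in I\cap\mathbb Z}e^{2\pi if(j)}=\sum_{l=-1}^1\int_Ie^{2\pi i(f(x)-lx)}dx+O(1),
\]
with an absolute constant. The smoothness of $f$ assumed there is removed by uniform approximation.

Given $G^\circ$, the function $N(y)=\|G^\circ+y\rho(0,\cdot)\|_\infty$ is convex and $1$-Lipschitz. We have $\|G\|_\infty=N(G(0))$, and $\|S_n\|_\infty$ has the law of $N(n^{-1/2}\sum_ie_i)$. Let $y_j=(2j-n)/\sqrt n$, and let $\varphi$ be the standard normal density. By the local limit theorem, the probabilities of the values $y_j$ differ from $2\varphi(y_j)/\sqrt n$ by $O(n^{-1/2})$ in total.

Put $t_n=\pi\sqrt n$ and apply the formula to $f(j)=t_nN(y_j)/(2\pi)$. Writing $\varphi$ as an integral of indicators of intervals, we get
\[
\E e^{it_n\|S_n\|_\infty}=\sum_{l=-1}^1(-1)^{ln}\,\E e^{it_n(\|G\|_\infty-lG(0))}+O(n^{-1/2}).
\]
The terms $l=\pm1$ are equal by symmetry. With \eqref{L1}, this yields
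\[
2\,|\E e^{it_n\mathcal D}|\le t_n\Delta_n\log n+C/t_n .
\]

Suppose that $\Delta_n=O(n^{-a'})$ with $1/(2H)<a'<1$, and choose $b$ with $1/H-1<b<2a'-1$. The characteristic function of $\mathcal D$ is Lipschitz, and $t_{n+1}-t_n=O(1/t_n)$. Hence $|\E e^{it\mathcal D}|=O(t^{-b})$ as $t\to\infty$. The concentration inequality of Esseen (1966) then gives
\[
\PP(\mathcal D\le u)\le Cu\int_{-1/u}^{1/u}|\E e^{it\mathcal D}|\,dt=O(u^b).
\]
This contradicts \eqref{persistence} and proves (ii). \qed

\section{Proofs of Theorem \ref{coverage} and Corollary \ref{discrete}}

\begin{proof}[Proof of Theorem \ref{coverage}]
By equivariance we take $\mu=0$ and $\sigma=1$. Let $c_\gamma$ solve $\Psi(c_\gamma)=1-\gamma$.

\medskip\noindent{\it The correlation.}
Pointwise products of arrays on $\T$ or $\T^2$ satisfy $\|BB'\|\le4\|B\|\|B'\|$, and $\|\rho\|\le K_2^2$. W.o.p., the sample means of $Z_i$, $Z_i^2-1$ and $Z_i\otimes Z_i-\rho$ all have norm $\tO(n^{-1/2})$. Expanding $1/\widehat\sigma$ in a power series, we get w.o.p., in the norm $\|\cdot\|$,
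\begin{equation}\label{rhohat}
\widehat\rho-\rho=\frac1n\sum_{i=1}^n\mathcal I(Z_i)+\tO(n^{-1})=\tO(n^{-1/2}).
\end{equation}
Here $\mathcal I(z)(x,y)=z(x)z(y)-\rho(x,y)\{z(x)^2+z(y)^2\}/2$, and $\E\,\mathcal I(Z)=0$.

\medskip\noindent{\it The thresholds.}
Let $\widehat\Psi$ be either of the two conditional distribution functions that define $\widehat c$. Put $X_i=(Z_i-\widehat\mu)/\widetilde\sigma$, where $\widetilde\sigma^2=(1-1/n)\widehat\sigma^2$. We apply Proposition \ref{expansion} conditionally on the data.

For the normal band, take $X=n^{-1/2}\sum_iN_iX_i$ with independent standard normal $N_i$, and $U=0$. For the bootstrap band, take $X$ uniform on $X_1,\dots,X_n$ and $U=-c(X^2-1)/2$, and use the analogue of \eqref{sigma} for $\sigma^*/\widetilde\sigma$. In both cases $\cov X=\widehat\rho$, and restriction to $\T$ changes the statistic by $O(n^{-1})$ w.o.p.

Condition \eqref{cramer} is clear in the Gaussian case. Under (A.4) it holds w.o.p.\ in the bootstrap case, by \eqref{cramer2}. Indeed, Hoeffding's inequality on a net of frequencies shows that w.o.p.\ the empirical characteristic function of the $Z_i(x)$ is within $o(1)$ of the true one, uniformly in $x\in\T$ and $|s|\le2\sqrt n$. Thus w.o.p., uniformly for $c$ near $c_\gamma$,
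\begin{equation}\label{Psihat}
\widehat\Psi(c)=\Psi_n(c)+\Lambda_c(\widehat\rho-\rho)+\tO(n^{-a}).
\end{equation}

The function $\Psi$ is log-concave and tends to one, so $\Psi(c_\gamma+u)-\Psi(c_\gamma)\ge u/C$ for small $u>0$. Take $u=n^{-1/2}$ and use \eqref{sandwich} and $\Psi_n''\lesssim1$. This shows that $p_n=\Psi_n'(c_\gamma)\ge1/C$. Taylor's formula in \eqref{Psihat} gives
\[
\widehat\Psi(c)=1-\gamma+p_n(c-c_\gamma)+\Lambda_{c_\gamma}(\widehat\rho-\rho)+\tO\big(n^{-a}+|c-c_\gamma|^2\big).
\]
By monotonicity of $\widehat\Psi$ and \eqref{rhohat}, w.o.p.
\begin{equation}\label{chat}
\widehat c=c_\gamma-\frac1{np_n}\sum_{i=1}^n\Lambda_{c_\gamma}\big(\mathcal I(Z_i)\big)+\tO(n^{-a}).
\end{equation}
This holds for both thresholds, so $\widehat c_B-\widehat c_N=\tO(n^{-a})$ w.o.p.

\medskip\noindent{\it The coverage.}
Now put
\[
X=Z,\qquad U=-\frac{c_\gamma}2(Z^2-1)+\frac1{p_n}\Lambda_{c_\gamma}\big(\mathcal I(Z)\big).
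\]
The function $U$ is centered, and $\|U\|\lesssim1$ w.o.p. By \eqref{sigma} and \eqref{chat}, outside a negligible event the coverage event lies between the two events
\[
\max_\T\big(|S_X|+n^{-1/2}S_U\big)\le c_\gamma\pm n^{-a+\varepsilon}.
\]
Since $\cov X=\rho$, Proposition \ref{expansion} shows that both have probability $1-\gamma+O(n^{-a+\varepsilon})$.

For a closed subset of the cube, let $\T$ be a maximal $b_n$-separated subset of it. The proofs of Proposition \ref{expansion} and of the present theorem use the full cube only in the part of Lemma \ref{lattice} that concerns (A.3). The bounds on $c_\gamma$ and on the slope of $\Psi$ are uniform over subsets, because the supremum of $|G|$ on a subset lies between one $|G(x)|$ and $\|G\|_\infty$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{discrete}]
The local linear weights reproduce affine functions and vanish outside a window of width $2h$. They are $O((ph^d)^{-1})$, with Lipschitz constants $O((ph^{d+1})^{-1})$; see Lemma 1 and Remark 1 in the arXiv version of Degras (2011). Write the $i$th smoothed curve as
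\[
\mu+\mathrm{bias}+\sigma Z_i+R_i .
\]
The bias is deterministic, and $\sqrt n\,\|\mathrm{bias}\|_\infty=O(\sqrt n\,h^2)=O(n^{-1})$. The remainders $R_i$ are i.i.d.\ and centered. W.o.p.\ they have polynomially bounded H\"older norms of order $H/2$, and
\[
\max_i\|R_i\|_\infty\lesssim h^H+(ph^d)^{-1/2}\lesssim n^{-1}.
\]
Apply sub-Gaussian tail bounds on a net of polynomial size. W.o.p., the normalized sum of the $R_i$ is uniformly $\tO(n^{-1})$, and so are its centered bootstrap and Gaussian multiplier versions. The sample standard deviations also change by $\tO(n^{-1})$. Hence $T_n$, $T_n^*$ and the Gaussian supremum defining $\widehat c_N$ differ w.o.p.\ by $\tO(n^{-1})$ from their versions in model \eqref{model}. So \eqref{Psihat} remains valid, and the rest of the proof of Theorem \ref{coverage} applies.
\end{proof}

\section*{References}
\begin{description}\small
\item Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.
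\item Bentkus, V. and G\"otze, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. {\it Ann. Probab.} {\bf 24}, 466--490.
\item Bentkus, V., G\"otze, F., Paulauskas, V. and Ra\v ckauskas, A. (2000). The accuracy of Gaussian approximation in Banach spaces. In {\it Limit Theor. Probab. Theory}, 25--111. Springer, Berlin.
\item Cao, G., Yang, L. and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. {\it J. Nonparam. Statist.} {\bf 24}, 359--377.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. {\it Ann. Statist.} {\bf 42}, 1787--1818.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. {\it Ann. Probab.} {\bf 45}, 2309--2352.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
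\item Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. {\it Statist. Sinica} {\bf 21}, 1735--1765. arXiv:0908.1980.
\item Ekeland, I. (1974). On the variational principle. {\it J. Math. Anal. Appl.} {\bf 47}, 324--353.
\item Esseen, C.-G. (1945). Fourier analysis of distribution functions. {\it Acta Math.} {\bf 77}, 1--125.
\item Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. {\it Z. Wahrsch. Verw. Gebiete} {\bf 5}, 210--216.
\item G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. {\it Z. Wahrsch. Verw. Gebiete} {\bf 50}, 333--355.
\item Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. {\it Adv. Neural Inf. Process. Syst.} {\bf 31}.
\item Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. {\it Period. Math. Hungar.} {\bf 8}, 197--211.
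\item Hall, P. (1992). {\it The Bootstrap and Edgeworth Expansion.} Springer, New York.
\item Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
\item Lopes, M. E., Lin, Z. and M\"uller, H.-G. (2020). Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data. {\it Ann. Statist.} {\bf 48}, 1214--1229.
\item Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. {\it Comm. Math. Phys.} {\bf 205}, 97--111.
\item Pitt, L. D. (1978). Local times for Gaussian vector fields. {\it Indiana Univ. Math. J.} {\bf 27}, 309--330.
\item Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? {\it Ann. Probab.} {\bf 41}, 3494--3517.
\item Telschow, F. J. E. and Schwartzman, A. (2022). Simultaneous confidence bands for functional data using the Gaussian kinematic formula. {\it J. Statist. Plann. Inference} {\bf 216}, 70--94.
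\item Titchmarsh, E. C. (1986). {\it The Theory of the Riemann Zeta-Function}, second edition. Oxford University Press.
\item Xiao, Y. (2007). Strong local nondeterminism and sample path properties of Gaussian random fields. In {\it Asymptotic Theory in Probability and Statistics with Applications}, 136--176. Higher Education Press, Beijing.
\item Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. {\it Probab. Theory Related Fields} {\bf 74}, 535--566.
\item arXiv:2612.14908. Fair confidence bands for rough functional data.
\item arXiv:2612.33613. High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums.
\item arXiv:2612.50355. Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments.
\end{description}

\end{document}
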